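\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tx}{\tilde x}
\newcommand{\ty}{\tilde y}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\title{A Short Convergence Proof for Average Curvature FISTA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang and Monteiro introduced AC-FISTA, an accelerated method for nonconvex smooth composite optimization, and bounded its convergence rate in terms of averages of observed curvatures. This paper gives a short, self-contained proof of their bound. It rests on two observations: i) the two kinds of iteration of the method are proximal steps on the two sides of one Jensen inequality; and ii) once each good iteration is weighted by its index, the rate follows from the Cauchy--Schwarz inequality. The original proof uses a monotonicity property of the curvature estimates that can fail when a negative curvature is observed. Our bound covers every run. It contains an explicit extra factor, which equals one whenever that property holds, and a one-dimensional example shows that the factor cannot be omitted in general.
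\end{abstract}

\section{Introduction}

The subject of this paper is the convergence rate of the AC-FISTA method of Liang and Monteiro \cite{LM} on the problem
\begin{equation}\label{eq:prob}
\phi_*:=\min\{\phi(u):=f(u)+h(u): u\in\R^n\},
\end{equation}
where $h$ is a closed convex function with bounded domain and $f$ is a nonconvex function with Lipschitz continuous gradient.

Like other accelerated composite gradient (ACG) methods, AC-FISTA takes a proximal gradient step of stepsize $1/M_k$ from an extrapolated point. It uses no line search: apart from a lower safeguard, $M_k$ is a multiple of the average of the curvatures of $f$ seen so far. If $M_k$ turns out to be large enough, the iteration is called good and is completed as in FISTA \cite{BT}. Otherwise it is called bad, and a step of Auslender and Teboulle \cite{AT} is taken instead. The main result of \cite{LM}, its Theorem 2.2, bounds the smallest stationarity residual of the first $k$ iterations, provided at most a third of them are bad. Its proof has nine lemmas and draws on results from three other papers.

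We prove this result with two lemmas and elementary convex analysis. The first lemma treats good and bad iterations as instances of one proximal step. The second is a scalar estimate valid at every index, so that no subset of the good iterations has to be selected and counted.

The statement of \cite{LM} needs one correction. Its proof uses the claim that $kM_k$ is nondecreasing, which is true when the observed curvatures are nonnegative but can fail otherwise. Our theorem makes no assumption beyond those of \cite{LM} and carries a factor $\kappa_k$ that measures this failure. Whenever the claim holds, $\kappa_k=1$ and we obtain the statement of \cite{LM} exactly. We also show that, for general runs, the statement without $\kappa_k$ is false. The worst-case rate of \cite[Corollary 2.3]{LM} needs no correction.

\medskip
\noindent\textbf{Other related works.}
The analysis of ACG methods for \eqref{eq:prob}, with the error due to nonconvexity controlled by the size of the domain, goes back to Ghadimi and Lan \cite{GL}. A FISTA-type variant is studied in \cite{LMS}. Average curvatures and the division into good and bad iterations come from the AC-ACG method of \cite{LM21}. The papers \cite{LLX,YI} analyze unaccelerated methods that use the maximum of the observed curvatures, and their results do not cover AC-FISTA. We know of no proof of the rate of AC-FISTA besides that of \cite{LM}. For convex problems, Tseng \cite{Tseng} analyzes several ACG variants through a common three-point inequality, and Ahn and Sra \cite{AS} derive them from the proximal point method. Our first lemma builds on this point of view.

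\medskip
\noindent\textbf{Basic definitions and notation.}
We write $\|\cdot\|$ for the Euclidean norm, $D_X$ for the diameter of a set $X$, $P_X$ for the projection onto a closed convex set $X$, and $\partial h$ for the subdifferential of $h$. The linearization of $f$ at $x$ is $\ell_f(u;x):=f(x)+\langle\nabla f(x),u-x\rangle$. For $y\ne x$, let
\[
\cC(y;x):=\frac{2[f(y)-\ell_f(y;x)]}{\|y-x\|^2},\qquad
\cL(y;x):=\frac{\|\nabla f(y)-\nabla f(x)\|}{\|y-x\|},
\]
and let both quantities be zero for $y=x$.

\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:main} states the method and the main result, and compares the latter with \cite{LM}. Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:concl} closes with two remarks.

\section{AC-FISTA and the main result}\label{sec:main}

Subsection~\ref{sub:method} recalls the setting of \cite{LM} and states our results. Subsection~\ref{sub:compare} explains how the statement and the proof differ from the original ones.

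\subsection{The method and its convergence rate}\label{sub:method}

The standing assumptions are:
\begin{itemize}
\item[(A1)] $h:\R^n\to(-\infty,\infty]$ is proper, lower semicontinuous and convex;
\item[(A2)] $\cH:=\dom h$ lies in a compact convex set $\Omega$ on which $f$ is differentiable and $\nabla f$ is Lipschitz continuous.
\end{itemize}
Let $\bar L$ be the Lipschitz constant of $\nabla f$ on $\Omega$, and let $\bar m,\bar M$ be the smallest nonnegative numbers with
\begin{equation}\label{eq:curv}
-\frac{\bar m}{2}\|u-x\|^2\le f(u)-\ell_f(u;x)\le\frac{\bar M}{2}\|u-x\|^2\qquad\forall u,x\in\Omega .
\end{equation}
We state the method without its stopping test $\|v_{k+1}\|\le\hat\rho$, which only truncates the sequences.

\noindent\rule[0.5ex]{\linewidth}{1pt}

AC-FISTA \cite{LM}

\noindent\rule[0.5ex]{\linewidth}{1pt}
\begin{itemize}
\item[0.] Take $\alpha,\gamma\in(0,1]$, $M>0$ with $0.9M\ge\bar M$, and $y_0\in\cH$. Put $A_0=0$, $x_0=y_0$ and $M_0=\gamma M$. Repeat steps 1--4 for $k=0,1,\ldots$
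\item[1.] Put
\[
a_k=\frac{1+\sqrt{1+4M_kA_k}}{2M_k},\qquad A_{k+1}=A_k+a_k,\qquad \tx_k=\frac{A_ky_k+a_kx_k}{A_{k+1}}.
\]
\item[2.] Put
\begin{gather}
y^g_{k+1}=\argmin_u\Big\{\ell_f(u;\tx_k)+h(u)+\frac{M_k}{2}\|u-\tx_k\|^2\Big\},\label{eq:yg}\\
C_k=\cC(y^g_{k+1};\tx_k),\qquad v_{k+1}=M_k(\tx_k-y^g_{k+1})+\nabla f(y^g_{k+1})-\nabla f(\tx_k).\label{eq:v}
\end{gather}
\item[3.] If $C_k\le0.9M_k$ (a \emph{good} iteration), put
\begin{equation}\label{eq:good}
\ty_{k+1}=y^g_{k+1},\qquad x_{k+1}=P_\Omega\Big(\frac{A_{k+1}y^g_{k+1}-A_ky_k}{a_k}\Big).
\end{equation}
If not (a \emph{bad} iteration), put
\begin{equation}\label{eq:bad}
\begin{split}
x_{k+1}&=\argmin_u\Big\{a_k[\ell_f(u;\tx_k)+h(u)]+\frac12\|u-x_k\|^2\Big\},\\
\ty_{k+1}&=\frac{A_ky_k+a_kx_{k+1}}{A_{k+1}}.
\end{split}
\end{equation}
\item[4.] Take any $y_{k+1}\in\cH$ with $\phi(y_{k+1})\le\phi(\ty_{k+1})$, and put
\begin{equation}\label{eq:M}
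M_{k+1}=\max\Big\{\gamma M,\ \frac{C_0+\cdots+C_k}{\alpha(k+1)}\Big\}.
\end{equation}
\end{itemize}
\noindent\rule[0.5ex]{\linewidth}{1pt}

Since $\cH$ and $\Omega$ are convex, the points $y_k,y_k^g,\ty_k$ lie in $\cH$ and the points $x_k,\tx_k$ lie in $\Omega$. By compactness, \eqref{eq:prob} has a solution $x_*$ nearest to $x_0$, and we put $d_0:=\|x_*-x_0\|$. Let $\cG_k$ and $\cB_k$ be the sets of good and bad indices in $\{0,\ldots,k-1\}$. As in \cite{LM}, the rate is proved under the following hypothesis.

\medskip
\noindent\textbf{Condition A:} For some $k_0\ge1$, the inequality $|\cB_k|\le k/3$ holds for all $k\ge k_0$.
\medskip

With $L_i:=\cL(y^g_{i+1};\tx_i)$, the two ratios and the rate that appear in \cite{LM} are
\begin{gather*}
\theta_k:=\frac1k\sum_{i=0}^{k-1}\frac{M_k}{M_i},\qquad
\tau_k:=\frac1k\sum_{i=0}^{k-1}\frac{L_i}{M_k},\\
E_k:=(1+\tau_k)\left[\frac{M_kd_0}{k^{3/2}}+\big(\sqrt{\bar M}+\sqrt{\bar m}\big)\frac{\sqrt{M_k\theta_k}\,D_\Omega}{k}+\frac{\sqrt{\bar mM_k\theta_k}\,D_\cH}{\sqrt k}\right].
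\end{gather*}
The only new quantity is
\begin{equation}\label{eq:kappa}
\kappa_k:=\max_{1\le j\le i\le k}\frac{jM_j}{kM_i}.
\end{equation}

\begin{theorem}\label{thm:main}
Every run of AC-FISTA has the following properties.
\begin{itemize}
\item[(a)] $v_k\in\nabla f(y_k^g)+\partial h(y_k^g)$ for all $k\ge1$.
\item[(b)] Under Condition A, for all $k\ge\max\{6,k_0\}$,
\[
\min_{1\le i\le k}\|v_i\|\le456\,\kappa_kE_k .
\]
\item[(c)] For all $k\ge1$,
\[
M_k\le\frac M\alpha,\qquad \frac{k-1}{2k\kappa_k}\le\theta_k\le\frac{M_k}{\gamma M}\le\frac1{\alpha\gamma},\qquad \tau_k\le\frac{\bar L}{\gamma M}.
\]
\item[(d)] For all $k\ge1$, we have $1\le\kappa_k\le1/(\alpha\gamma)$. Moreover, $\kappa_k=1$ if
\begin{equation}\label{eq:mono}
M_1\le2M_2\le\cdots\le kM_k,
\end{equation}
and \eqref{eq:mono} holds if $C_1,\ldots,C_{k-1}\ge0$.
\end{itemize}
\end{theorem}

The proof also gives the worst-case rate of \cite[Corollary 2.3]{LM}, with no factor $\kappa_k$.

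\begin{corollary}\label{cor:worst}
Under Condition A, for all $k\ge\max\{6,k_0\}$,
\[
\min_{1\le i\le k}\|v_i\|\le38\Big(1+\frac{\bar L}{\gamma M}\Big)\left[\frac{Md_0}{\alpha k^{3/2}}+\big(\sqrt{\bar M}+\sqrt{\bar m}\big)\frac{\sqrt M D_\Omega}{\alpha\sqrt\gamma\,k}+\frac{\sqrt{\bar mM}D_\cH}{\alpha\sqrt{\gamma k}}\right].
\]
\end{corollary}

\subsection{Comparison with the analysis of \cite{LM}}\label{sub:compare}

We first compare the statements. Theorem 2.2 of \cite{LM} consists of (a)--(c) with $\kappa_k$ deleted, with $\cO(\cdot)$ in place of explicit constants, and with $12$ in place of $6$. Its proof relies on \cite[Lemma 3.5(c)]{LM}, which asserts \eqref{eq:mono} for every run. That lemma is quoted from \cite{LM21}, where the averaged curvatures are nonnegative by definition, whereas the $C_k$ of AC-FISTA can be negative. The resulting picture is as follows.
\begin{itemize}
\item On every run that satisfies \eqref{eq:mono}, Theorem~\ref{thm:main} gives all of \cite[Theorem 2.2]{LM}, with absolute constants.
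\item On an arbitrary run satisfying Condition A, it gives the rate $\cO(E_k)$ of \cite{LM} with a constant that depends only on $\alpha\gamma$.
\item On arbitrary runs, the rate $\cO(E_k)$ with an absolute constant is false, and so is the inequality $\theta_k\ge(k-1)/(2k)$; see Section~\ref{sec:example}. Thus neither occurrence of $\kappa_k$ can be deleted.
\end{itemize}

We now compare the proofs. In \cite{LM}, the potential inequality is derived twice. For bad iterations it uses the model $\ell_f(\cdot;\tx_k)+h$. For good ones it uses an affine minorant of this model, a lemma of \cite{LMS} relating the two, and a description of \eqref{eq:good} as a constrained proximal step on the minorant. Lemma~\ref{lem:energy} below needs one model and one derivation. The potential itself, and the estimates that convert the model into $\phi$, are those of \cite{LM21,LM}.

To pass from the potential to the residual, \cite{LM} imports growth estimates from \cite{LM21}, discards the first third of the iterations, counts the good ones that remain, applies a H\"older-type lemma of \cite{KM}, and bounds the resulting sums. Here the early iterations simply receive small weights. The scalar estimate of Lemma~\ref{lem:weight} and the Cauchy--Schwarz inequality, which plays the part of the lemma of \cite{KM}, replace all of these steps.

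\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Define the scaled steps
\[
r_i:=\sqrt{A_{i+1}M_i}\,\|\ty_{i+1}-\tx_i\|.
\]
Lemma~\ref{lem:energy} bounds the sum of $r_i^2$ over the good iterations, and Lemma~\ref{lem:weight} bounds $\|v_{i+1}\|$ in terms of $r_i$.

Both use a standard computation (cf.\ \cite{Nes}). Step 1 gives $A_{i+1}=M_ia_i^2$, and hence
\[
\frac1{\sqrt{M_i}}=\frac{A_{i+1}-A_i}{\sqrt{A_{i+1}}}=\Big(\sqrt{A_{i+1}}-\sqrt{A_i}\Big)\Big(1+\sqrt{A_i/A_{i+1}}\Big).
\]
The last factor lies in $[1,2]$, so
\begin{equation}\label{eq:A}
\sqrt{A_k}\le\sum_{i=0}^{k-1}\frac1{\sqrt{M_i}}\le2\sqrt{A_k}\qquad\forall k\ge1.
\end{equation}

\begin{lemma}\label{lem:energy}
For all $k\ge1$, we have $\sum_{i\in\cG_k}r_i^2\le10R_k^2$, where
\[
R_k:=\Big(d_0^2+\frac{\theta_k}{M_k}\big[(\bar M+\bar m)D_\Omega^2\,k+\bar mD_\cH^2\,k^2\big]\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix $i\ge0$, and consider the convex function and the affine bijection
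\[
\psi(u):=\ell_f(u;\tx_i)+h(u),\qquad T(u):=\frac{A_iy_i+a_iu}{A_{i+1}}.
\]
Since $T(x_i)=\tx_i$ and $A_{i+1}=M_ia_i^2$,
\begin{equation}\label{eq:scale}
A_{i+1}M_i\|T(u)-\tx_i\|^2=\|u-x_i\|^2\qquad\forall u\in\R^n.
\end{equation}
Put $z:=T^{-1}(\ty_{i+1})$. Then $r_i=\|z-x_i\|$, and $x_{i+1}=P_\Omega(z)$ in both \eqref{eq:good} and \eqref{eq:bad}. Jensen's inequality reads
\begin{equation}\label{eq:jensen}
A_{i+1}\psi(T(u))\le A_i\psi(y_i)+a_i\psi(u)\qquad\forall u\in\R^n.
\end{equation}
Let $\Psi(u)$ be its left side if $i$ is good, and its right side if $i$ is bad. In both cases $\Psi$ is convex and
\[
z=\argmin_u\big\{2\Psi(u)+\|u-x_i\|^2\big\}.
\]
Indeed, for bad $i$ this is \eqref{eq:bad}, and for good $i$ it is \eqref{eq:yg} after the substitution $u\mapsto T(u)$, by \eqref{eq:scale}. Strong convexity of the minimized function gives
\[
2\Psi(z)+\|z-x_i\|^2+\|x_*-z\|^2\le2\Psi(x_*)+\|x_*-x_i\|^2 .
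\]
Now $\Psi$ lies between the two sides of \eqref{eq:jensen}, and $\|x_*-x_{i+1}\|\le\|x_*-z\|$ because $x_*\in\Omega$. Hence
\begin{equation}\label{eq:step}
2A_{i+1}\psi(\ty_{i+1})+r_i^2+\|x_*-x_{i+1}\|^2\le2A_i\psi(y_i)+2a_i\psi(x_*)+\|x_*-x_i\|^2 .
\end{equation}

It remains to replace $\psi$ by $\phi$. On the right side, \eqref{eq:curv}, the variance identity for two points, and \eqref{eq:scale} give
\begin{align*}
2A_i(\psi-\phi)(y_i)+2a_i(\psi-\phi)(x_*)
&\le\bar m\big(A_i\|y_i-\tx_i\|^2+a_i\|x_*-\tx_i\|^2\big)\\
&=\bar m\Big(A_{i+1}\|T(x_*)-\tx_i\|^2+\frac{A_ia_i}{A_{i+1}}\|x_*-y_i\|^2\Big)\\
&\le\bar m\Big(\frac{D_\Omega^2}{M_i}+a_iD_\cH^2\Big).
\end{align*}
On the left side, $\phi(y_{i+1})\le\phi(\ty_{i+1})$ gives
\[
2A_{i+1}[\phi(y_{i+1})-\psi(\ty_{i+1})]\le\frac{\cC(\ty_{i+1};\tx_i)}{M_i}\,r_i^2\le
\begin{cases}0.9\,r_i^2&\text{if $i$ is good,}\\ \bar MD_\Omega^2/M_i&\text{if $i$ is bad,}\end{cases}
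\]
where the bad case uses \eqref{eq:curv} and $r_i=\|x_{i+1}-x_i\|\le D_\Omega$. Add these two estimates to \eqref{eq:step}. With $\eta_i:=2A_i[\phi(y_i)-\phi_*]+\|x_*-x_i\|^2$, the result implies
\[
\frac{r_i^2}{10}\,\mathbf 1_{\{i\text{ good}\}}\le\eta_i-\eta_{i+1}+\frac{(\bar M+\bar m)D_\Omega^2}{M_i}+\bar mD_\cH^2\,a_i .
\]
Sum over $0\le i<k$. The lemma follows because $\eta_0=d_0^2$, $\eta_k\ge0$, $\sum_{i<k}1/M_i=k\theta_k/M_k$, and, by \eqref{eq:A} and the Cauchy--Schwarz inequality, $\sum_{i<k}a_i=A_k\le k^2\theta_k/M_k$.
\end{proof}

The next lemma is the only step in the proof of (b) that compares different $M_i$ with one another.

\begin{lemma}\label{lem:weight}
For all $k\ge1$ and $i\in\cG_k$, we have $i^2\|v_{i+1}\|\le4k\kappa_k(M_k+L_i)\,r_i$.
\end{lemma}

\begin{proof}
Since $i$ is good, \eqref{eq:v} gives
\begin{equation}\label{eq:vr}
\|v_{i+1}\|\le(M_i+L_i)\|\ty_{i+1}-\tx_i\|=\frac{M_i+L_i}{\sqrt{A_{i+1}M_i}}\,r_i .
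\end{equation}
The case $i=0$ is trivial, so let $1\le j\le i$ and put $\lambda:=k\kappa_k/j$. By \eqref{eq:kappa}, we have $\lambda\ge1$, $M_j\le\lambda M_i$, and $M_i,M_j\le\lambda M_k$. Therefore
\[
j\,\frac{M_i+L_i}{\sqrt{M_i}}=\frac{j}{\sqrt{M_j}}\Big(\sqrt{M_iM_j}+L_i\sqrt{M_j/M_i}\Big)\le\frac{k\kappa_k(M_k+L_i)}{\sqrt{M_j}} .
\]
Summing over $j=1,\ldots,i$ and using \eqref{eq:A}, we get
\[
\frac{i^2}{2}\cdot\frac{M_i+L_i}{\sqrt{M_i}}\le2k\kappa_k(M_k+L_i)\sqrt{A_{i+1}} .
\]
Together with \eqref{eq:vr}, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) The optimality condition of \eqref{eq:yg} is $M_k(\tx_k-y^g_{k+1})-\nabla f(\tx_k)\in\partial h(y^g_{k+1})$. Add $\nabla f(y^g_{k+1})$ to both sides.

(b) The set $\cG_k$ consists of at least $2k/3$ distinct nonnegative integers, and $k\ge6$. This and Lemma~\ref{lem:energy} give
\begin{equation}\label{eq:sums}
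\sum_{i\in\cG_k}i\ge\frac12\cdot\frac{2k}3\Big(\frac{2k}3-1\Big)\ge\frac{k^2}6,\qquad
\sum_{i\in\cG_k}r_i\le\sqrt{10k}\,R_k .
\end{equation}
Let $\varepsilon:=\min_{1\le i\le k}\|v_i\|$. Take square roots in Lemma~\ref{lem:weight}, sum over $\cG_k$, and apply the Cauchy--Schwarz inequality:
\[
\varepsilon\Big(\sum_{i\in\cG_k}i\Big)^2\le4k\kappa_k\Big(\sum_{i\in\cG_k}(M_k+L_i)\Big)\Big(\sum_{i\in\cG_k}r_i\Big).
\]
The first sum on the right is at most $kM_k(1+\tau_k)$. By \eqref{eq:sums} and the subadditivity of the square root,
\[
\varepsilon\le144\sqrt{10}\,\kappa_k(1+\tau_k)\frac{M_kR_k}{k^{3/2}}\le456\,\kappa_kE_k .
\]

(c) Since $C_j\le\bar M\le M$ for all $j$, step 0 and \eqref{eq:M} give
\begin{equation}\label{eq:range}
\gamma M\le M_i\le M/\alpha\qquad\forall i\ge0 .
\end{equation}
Together with $L_i\le\bar L$, this proves all the upper bounds. For the lower bound, average the inequalities $M_k/M_i\ge i/(k\kappa_k)$ over $0\le i<k$.

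(d) Taking $j=i=k$ in \eqref{eq:kappa} shows that $\kappa_k\ge1$, and \eqref{eq:range} shows that $\kappa_k\le1/(\alpha\gamma)$. Under \eqref{eq:mono}, we have $jM_j\le iM_i\le kM_i$ for $1\le j\le i\le k$, so $\kappa_k=1$. The last assertion follows from the identity $iM_i=\max\{i\gamma M,\ (C_0+\cdots+C_{i-1})/\alpha\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:worst}]
By \eqref{eq:A} and \eqref{eq:range}, we have $i\sqrt{M_i/A_{i+1}}\le2M/\alpha$. So \eqref{eq:vr} gives, for $i\in\cG_k$,
\[
i\,\|v_{i+1}\|\le\Big(1+\frac{\bar L}{\gamma M}\Big)\frac{2M}{\alpha}\,r_i .
\]
Summing over $\cG_k$ and using \eqref{eq:sums}, we obtain
\[
\min_{1\le i\le k}\|v_i\|\le12\sqrt{10}\Big(1+\frac{\bar L}{\gamma M}\Big)\frac{MR_k}{\alpha k^{3/2}} .
\]
It remains to use $\theta_k/M_k\le1/(\gamma M)$ in the definition of $R_k$.
\end{proof}

\section{An example with negative observed curvature}\label{sec:example}

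This section shows that $\kappa_k$ cannot be deleted from either (b) or (c) of Theorem~\ref{thm:main}. It is not needed for the proof above. In the example, a positive curvature at the first iteration makes the following steps very short. A negative curvature at the last iteration then cancels it, so that $M_k$ no longer reflects the stepsizes that were used.

\begin{proposition}\label{prop:example}
For each integer $k\ge6$, there are an instance of \eqref{eq:prob} with $f$ nonconvex that satisfies (A1)--(A2), and a run of AC-FISTA on it with no bad iterations, such that
\[
\min_{1\le i\le k}\|v_i\|\ge\frac12,\qquad E_k\le\frac{18}k,\qquad\theta_k\le\frac2k<\frac{k-1}{2k}.
\]
\end{proposition}

\begin{proof}
Let $n=1$ and $\Omega=\cH=[0,3]$, and let $h$ be the indicator function of this interval. Take $\gamma=M=1$, $\alpha=1/(2k^3)$, $y_0=0$, and always $y_{i+1}=\ty_{i+1}$. For $p\in[1,3]$, let
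\[
f_p(t):=-\frac t2+\frac14\max\{1-t,0\}^2-\frac14\max\{t-p,0\}^2 .
\]
Then $f_p'\le-1/2$, and $f_p''$ equals $1/2$, $0$ and $-1/2$ on $(0,1)$, $(1,p)$ and $(p,3)$, respectively. All iterations are good, since $C_i\le1/2$ and $M_i\ge1$.

We first run the method on $f_3$, and claim that
\begin{equation}\label{eq:ind}
M_i=\frac{k^3}{i},\qquad 1\le y_i\le x_i=\frac{1+A_i}2<\frac52\qquad(1\le i\le k).
\end{equation}
Iteration $0$ gives $A_1=x_1=y_1=1$ and $C_0=1/2$, which proves the case $i=1$. Suppose that \eqref{eq:ind} holds up to some $i<k$. Then $M_1,\ldots,M_i\ge k^2$, so \eqref{eq:A} gives $\sqrt{A_{i+1}}\le1+i/k<2$. The point $\tx_i$ lies in $[y_i,x_i]\subset[1,5/2)$, and $f_3$ is affine with slope $-1/2$ on $[1,3]$. Hence neither constraint in \eqref{eq:yg} and \eqref{eq:good} is active, and
\[
y_{i+1}=\tx_i+\frac1{2M_i}<3,\qquad x_{i+1}=x_i+\frac{a_i}2=\frac{1+A_{i+1}}2<\frac52,\qquad C_i=0 .
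\]
Also $y_{i+1}$ is a convex combination of $y_i$ and $x_{i+1}$. This proves \eqref{eq:ind}, and shows that
\[
1=y_1\le\tx_1<y_2\le\tx_2<\cdots\le\tx_{k-1}<y_k<3 .
\]

Now put $p:=\tx_{k-1}\in(1,3)$ and run the method on the nonconvex function $f:=f_p$. The functions $f_p$ and $f_3$ have the same values and derivatives on $[0,p]$. So iterations $0,\ldots,k-2$ are unchanged, and so are $\tx_{k-1}$ and $y_k$. But now $C_{k-1}=-1/2$, so that $C_0+\cdots+C_{k-1}=0$ and $M_k=1$. It follows that
\[
\theta_k=\frac1k\Big(1+\sum_{i=1}^{k-1}\frac i{k^3}\Big)\le\frac2k .
\]
We also have $\bar L=\bar M=\bar m=1/2$, $\tau_k\le1/2$ and $d_0=D_\Omega=D_\cH=3$. Therefore
\[
E_k\le\frac32\Big(\frac3{k^{3/2}}+\frac6{k^{3/2}}+\frac3k\Big)\le\frac{18}k .
\]
Finally, $y_1,\ldots,y_k$ are interior points of $[0,3]$, so Theorem~\ref{thm:main}(a) gives $v_i=f'(y_i)\le-1/2$ for $1\le i\le k$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

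We have derived the rate of AC-FISTA from one proximal inequality and one scalar estimate. The proof of Theorem~\ref{thm:main}(b) never uses the averaging rule \eqref{eq:M}, so it applies to any positive sequence $\{M_k\}$. In particular, suppose that each $C_j$ in \eqref{eq:M} is replaced by $\max\{C_j,0\}$. Then \eqref{eq:mono} and \eqref{eq:range} always hold, and \cite[Theorem 2.2]{LM} is true as stated, with absolute constants, for every run of the modified method.

The proof also covers the update of AC-ACG \cite{LM21}, in which a good iteration keeps $\ty_{i+1}=y^g_{i+1}$ but takes $x_{i+1}$ from \eqref{eq:bad}. To see this, write \eqref{eq:step} for the pair defined in \eqref{eq:bad}. Its first two terms add up to $2A_{i+1}$ times the objective of \eqref{eq:yg} at $\ty_{i+1}$, so the inequality persists when $\ty_{i+1}$ is replaced by the minimizer $y^g_{i+1}$. The rest of the argument is unchanged. Hence Theorem~\ref{thm:main} holds for this update combined with rule \eqref{eq:M}, an extension anticipated in the last section of \cite{LM}.

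\end{document}
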